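# Closing the gap between large-update and small-update interior-point algorithms based on kernel functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study primal–dual interior-point algorithms for linear optimization that reduce the barrier parameter by a constant factor and take their search direction from a kernel function. The best known bound for this class is $O(\sqrt n\log n\log\frac n\epsilon)$ iterations. We give a new step length rule and a bound for every kernel function that satisfies three elementary conditions, assuming a central starting point and a proximity threshold of order $n$. For a self-regular kernel function of Peng, Roos and Terlaky with barrier degree $\log_2 n$, the bound is $O(\sqrt n\log\frac n\epsilon)$, as for small-update methods. For the direction of Darvay and Takács it is $O(n^{2/3}\log\frac n\epsilon)$. If the barrier parameter in the Newton system may be raised by a small fixed percentage, then this direction also attains $O(\sqrt n\log\frac n\epsilon)$. So does every other fixed positive-asymptotic direction that satisfies the three conditions. We also give a kernel function, depending on $n$, that attains this bound with the usual line search.

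**Keywords** Interior-point algorithm · Linear optimization · Large-update method · Positive-asymptotic kernel function · Algebraic equivalent transformation · Polynomial complexity

## 1 Introduction

Interior-point methods (IPMs) have been a main tool of linear optimization (LO) since the work of Karmarkar [10]. The primal–dual theory used here can be found in the book of Roos et al. [19]. By the self-dual embedding of Ye et al. [21], one may assume that a point of the central path is known.

A path-following IPM repeatedly multiplies the barrier parameter $\mu$ by $1-\theta$. Small-update methods use $\theta=\Theta(1/\sqrt n)$ and need $O(\sqrt n\log\frac n\epsilon)$ iterations. Large-update methods use a constant $\theta$, which is closer to practice, but with the classical direction their bound is $O(n\log\frac n\epsilon)$. Peng et al. [16] replaced the logarithmic barrier by self-regular barriers and obtained $O(\sqrt n\log n\log\frac n\epsilon)$. Bai et al. [2] turned this analysis into a general scheme for kernel functions. Many kernel functions have been examined since then, but to our knowledge the factor $\log n$ has not been removed.

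The small-update bound has been reached in wide neighbourhoods by other means. Potra [18] used a higher-order predictor–corrector method. Ai and Zhang [1] split the Newton direction into two parts with different step lengths. In other lines of work, Lee and Sidford [13] used weights to replace $n$ by the rank of the constraint matrix, up to logarithmic factors. Jiang et al. [9] recentre after a large update by solving a nonlinear fixed-point equation, without Newton steps.

Search directions can also be obtained from an algebraic equivalent transformation of the centering equations, as proposed by Darvay [4]. Darvay and Takács [7] applied a function $\varphi$ to both sides of $v^2=v$, where $v$ is the variance vector. For $\varphi(t)=t^2$ they found a direction whose kernel function is defined only for $t>1/\sqrt2$. Such kernel functions are called positive-asymptotic [6], and the direction in [5] is of the same type. The analysis in [7] requires $\theta=1/(12\sqrt n)$, whereas the experiments use $\theta$ between $0.1$ and $0.4$. E.-Nagy and Varga [8] combined the direction of [5] with the splitting of Ai and Zhang. It remained unclear what a positive asymptote achieves by itself when the updates are large.

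In this paper we prove three results for a fixed $\theta\in(0,1)$. The first two assume conditions (K1)–(K3) of Sect. 3, a proximity threshold of order $n$, and a starting point within this threshold with $v\ge e$, for example a central one.

1. With a new step length rule, the large-update algorithm needs $O(\rho^{-1}\sqrt n\log\frac n\epsilon)$ iterations, where $\rho$ is read off from the first derivative of the kernel function (Theorem 1). This gives $O(\sqrt n\log\frac n\epsilon)$ for a kernel function from [16] with barrier degree $\log_2n$. It gives $O(n^{2/3}\log\frac n\epsilon)$ for the directions of [5, 7].
2. Let the kernel function be fixed and positive-asymptotic. Allow the Newton system to use any barrier parameter in $[\mu,(1+\eta)\mu]$, where $\eta>0$ is a small constant. Then $O(\sqrt n\log\frac n\epsilon)$ iterations suffice (Theorem 2). Each iteration solves one Newton system and uses one step length.
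3. There is a kernel function, depending on $n$, for which the generic algorithm of [2, 16] with its usual line search needs $O(\sqrt n\log\frac n\epsilon)$ iterations (Theorem 3).

The usual analysis requires every step to decrease the barrier function that defines the direction. For a steep barrier this forces short steps. For the first two results we drop this requirement and measure progress by a second function, which is logarithmic below the target and linear, with a small slope, above it. A component that falls deep into the barrier then costs little, and it dominates the next direction.

Several ingredients have predecessors. The step length adapts that of the potential reduction method of Kojima et al. [12]. Weighting the two sides of the target differently, by a factor $\sqrt n$, is the idea of Ai and Zhang [1]. Logarithms of shifted products $x_is_i$ appear in the work of Nesterov [15], and Peng and Terlaky [17] chose $\mu$ adaptively for a self-regular direction.

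We do not improve on the order $\sqrt n\log\frac n\epsilon$ itself, and we prove no lower bounds. For a lower bound of order $n^{1/3}$ on classical long-step methods, see Todd and Ye [20].

Sections 2 and 3 introduce the problem and the search directions. Section 4 states the algorithm, and Sect. 5 analyses it. Section 6 evaluates the bound for particular directions, and Sect. 7 treats the usual line search. Section 8 extends the first two results to semidefinite optimization and to linear complementarity problems.

## 2 The linear optimization problem

We consider the primal–dual pair

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. A feasible triple $(x,y,s)$ is strictly feasible if $x>0$ and $s>0$. Products, quotients and functions of vectors are taken componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. For $\mu>0$ we put

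$$v=\sqrt{\frac{xs}{\mu}},\qquad v_{\min}=\min_i v_i .$$

The $\mu$-center is the strictly feasible triple with $v=e$.

For a strictly feasible triple and any $g\in\mathbb R^n$, the system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu vg \tag{1}$$

has a unique solution. The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal and have sum $g$. Hence

$$\|d_x\|^2+\|d_s\|^2=\|g\|^2. \tag{2}$$

A step of length $\alpha$ leads to $x_+=\frac xv(v+\alpha d_x)$ and $s_+=\frac sv(v+\alpha d_s)$. If these vectors are positive, then the new variance vector satisfies

$$v_+^2=(v+\alpha d_x)(v+\alpha d_s)=v^2+\alpha vg+\alpha^2d_xd_s. \tag{3}$$

## 3 Search directions and kernel functions

Let $0\le\kappa<1$. A *kernel function* is a twice continuously differentiable function $\psi:(\kappa,\infty)\to\mathbb R$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$. The usual kernel functions have $\kappa=0$, and the positive-asymptotic ones have $\kappa>0$. We write

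$$p(t)=-\psi'(t),\qquad p_v=p(v),\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i).$$

The search direction of $\psi$ is the solution of (1) with $g=p_v$. Newton's method for the transformed equation $\varphi(v^2)=\varphi(v)$ of [7] corresponds to

$$p(t)=\frac{2\varphi(t)-2\varphi(t^2)}{2t\varphi'(t^2)-\varphi'(t)} .$$

Put $\bar\kappa=\sqrt{(1+\kappa^2)/2}$. Except in Sect. 7, we assume that the following conditions hold with constants $0<\beta\le1\le\gamma$:

- **(K1)** $\beta(t-1)\le-p(t)\le\gamma t$ for $t\ge1$;
- **(K2)** $\sqrt{t^2-\kappa^2}\;p(t)$ is nonincreasing on $(\kappa,1]$;
- **(K3)** $|p(t)|\le4\gamma\sqrt n\,|t-1|$ for $t\ge\bar\kappa$.

Condition (K1) means that $\psi$ grows quadratically. For $\kappa=0$, condition (K2) is the exponential convexity condition $t\psi''(t)+\psi'(t)\ge0$ of [2]. For every $\kappa$ it implies that $p(t)\to\infty$ as $t\downarrow\kappa$. If $\psi$ does not depend on $n$, then (K3) follows from (K1) after enlarging $\gamma$.

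The steepness of the barrier is measured by one number. We call $\rho$ a *barrier radius* of $\psi$ if

$$\frac1{2\sqrt n}\le\rho\le\sqrt{1-\kappa^2} \tag{4}$$

and

$$t\,p(t)\ge\rho\sqrt n\quad\text{for all } t>\kappa \text{ with } t^2-\kappa^2\le\rho^2. \tag{5}$$

If $\kappa=0$, then (K2) reduces (5) to the inequality $p(\rho)\ge\sqrt n$.

We shall also use the direction of $\psi$ for the barrier parameter $\zeta^2\mu$, where $\zeta\ge1$. Its variance vector is $v/\zeta$, so it is the solution of (1) with

$$g=\zeta\,p(v/\zeta). \tag{6}$$

## 4 A large-update algorithm with a new step length

The algorithm has two variants.

**Variant A.** The number $\rho$ is a barrier radius of $\psi$, and $\zeta=1$ in every iteration.

**Variant B.** Here $\kappa>0$. We choose $\eta$ with

$$\frac1{4\kappa^2n}\le\eta\le\frac{\bar\kappa}{\kappa}-1 \tag{7}$$

and put $\rho=\kappa\sqrt\eta$. Then (4) holds, but (5) is not required. Since $p$ is unbounded near $\kappa$, we can fix $t_n\in(\kappa,1)$ with

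$$p(t_n)\ge C\sqrt n,\qquad\text{where}\quad C=\frac{\max\{1,8\gamma P\}}{\kappa},\quad P=p\big(\sqrt{\kappa\bar\kappa}\big). \tag{8}$$

If $v_{\min}^2<\kappa^2(1+\eta)$, then we take $\zeta=\max\{1,v_{\min}/t_n\}$. Otherwise we take $\zeta=1$. In both cases $1\le\zeta^2<1+\eta$ and $v/\zeta>\kappa e$.

In both variants the *default step length* is

$$\alpha=\frac{\sigma\omega}{\|g\|},\qquad\text{where}\quad \sigma=\frac{1-\kappa^2}{4\gamma},\quad \omega=\sqrt{\min\{v_{\min}^2,1\}-\kappa^2}. \tag{9}$$

Note that $\sigma\le\frac14$ and $\omega\le\min\{1,v_{\min}\}$.

Let $\lambda=1/(\rho\sqrt n)$, so that $\lambda\le2$ by (4). We measure progress by $F(v^2)$, where

$$F(u)=\sum_{i=1}^nf(u_i),\qquad f(t)=\begin{cases}\log\dfrac{1-\kappa^2}{t-\kappa^2},&\kappa^2<t\le1,\\[2mm] \lambda(t-1),&t\ge1.\end{cases}$$

The function $f$ is convex and nonnegative, and

$$f(t')-f(t)\le\lambda(t'-t)\quad\text{for } t'\ge t>\kappa^2. \tag{10}$$

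A step length is *acceptable* if it leads to a strictly feasible point with $v_+>\kappa e$ at which $F$ is no larger than after the default step. Thus a line search on $F$ is allowed. The algorithm is given in Fig. 1.

> **Large-update primal–dual algorithm**
>
> Let $\epsilon>0$, $0<\theta<1$ and $\tau\ge2n/\beta$. Let $(x^0,y^0,s^0)$ be strictly feasible, and let $\mu^0>0$ be such that $v^0\ge e$ and $\Psi(v^0)\le\tau$.
>
> **begin**
> $\quad(x,y,s):=(x^0,y^0,s^0)$; $\mu:=\mu^0$;
> $\quad$**while** $x^Ts>\epsilon$ **do begin**
> $\qquad\mu:=(1-\theta)\mu$;
> $\qquad$**while** $\Psi(v)>\tau$ **do begin**
> $\qquad\quad$choose $\zeta$ according to Variant A or Variant B;
> $\qquad\quad$solve (1) with $g$ given by (6);
> $\qquad\quad$choose an acceptable step length $\alpha$;
> $\qquad\quad(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$;
> $\qquad$**end**
> $\quad$**end**
> **end.**

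**Fig. 1** Large-update primal–dual algorithm

By an iteration we mean one pass through the inner loop.

## 5 Analysis of the algorithm

In Lemmas 1–4 the current point is strictly feasible with $v>\kappa e$, the vector $g$ is nonzero, and $\alpha$ is the default step length. We write

$$z=v^2+\alpha vg,\qquad w_i=v_i^2-\kappa^2,$$

and $k$ denotes an index with $v_k=v_{\min}$. The first lemma bounds the effect of the second-order term in (3).

**Lemma 1** *If $z\ge(\kappa^2+\omega^2)e$, then the default step is strictly feasible, $v_+>\kappa e$, and*

$$F(v_+^2)\le F(z)+\sigma^2 .$$

*Proof* By (2), both $\alpha\|d_x\|$ and $\alpha\|d_s\|$ are at most $\sigma\omega<v_{\min}$. Hence $x_+>0$ and $s_+>0$. From (2) and (3) we get

$$\|v_+^2-z\|_1\le\frac{\alpha^2}2\left(\|d_x\|^2+\|d_s\|^2\right)=\frac{\sigma^2\omega^2}2 .$$

So all components of $z$ and $v_+^2$ lie in $[\kappa^2+\omega^2/2,\infty)$. On this interval $f$ is Lipschitz continuous with constant $\max\{2/\omega^2,\lambda\}=2/\omega^2$. The inequality follows. □

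The next lemma gives conditions under which the first-order term decreases $F$ by a constant.

**Lemma 2** *Let $\|g\|\ge\sqrt n$. Suppose that the indices are partitioned into sets $I$, $J$ and $M$ with the following properties:*

*(a) for $i\in I$ we have $g_i\ge0$, $z_i\le1$ and $\sqrt{w_i}\,g_i\le\omega\|g_I\|$;*

*(b) for $i\in J$ we have $0\le-g_i\le\gamma v_i$ and $z_i\ge1$;*

*(c) $g_M\ge0$, $\|g_M\|\le\|g\|/8$ and $\lambda\alpha\sum_{i\in M}v_ig_i\le\sigma/(8\gamma)$;*

*(d) if $\omega<\rho$, then $k\in I$ and $v_kg_k\ge\rho\sqrt n$.*

*Then $z\ge(\kappa^2+\omega^2)e$ and*

$$F(z)\le F(v^2)-\frac{3\sigma}{8\gamma}.$$

*Proof* Every $z_i$ is at least $\min\{v_i^2,1\}$, which gives the first claim.

For $i\in I$ we have $v_i^2\le z_i\le1$, so

$$f(v_i^2)-f(z_i)=\log\left(1+\frac{\alpha v_ig_i}{w_i}\right).$$

For $i\in J$ we have $1\le z_i\le v_i^2$, so

$$f(v_i^2)-f(z_i)=\lambda\alpha v_i|g_i|\ge\frac{\lambda\alpha}\gamma g_i^2 .$$

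By (10) and (c), the indices in $M$ increase $F$ by at most $\sigma/(8\gamma)$. Since $\sum\log(1+a_i)\ge\log(1+\sum a_i)$ for nonnegative $a_i$, it is enough to show that

$$\log\Big(1+\alpha\sum_{i\in I}\frac{v_ig_i}{w_i}\Big)+\frac{\lambda\alpha}\gamma\|g_J\|^2\ge\frac\sigma{2\gamma}. \tag{11}$$

Both terms on the left are nonnegative. We distinguish three cases.

Suppose first that $\|g_J\|^2<\frac12\|g\|^2$. Then (c) gives $\|g_I\|^2\ge(\frac12-\frac1{64})\|g\|^2\ge\frac49\|g\|^2$. Using $v_i\ge\sqrt{w_i}$ and (a), we obtain

$$\alpha\sum_{i\in I}\frac{v_ig_i}{w_i}\ge\frac{\sigma}{\|g\|}\sum_{i\in I}\frac{\omega g_i}{\sqrt{w_i}}\ge\frac\sigma{\|g\|}\sum_{i\in I}\frac{g_i^2}{\|g_I\|}\ge\frac{2\sigma}3 .$$

Since $\log(1+2\sigma/3)\ge\sigma/2$ for $\sigma\le\frac14$, inequality (11) holds.

Suppose next that $\|g_J\|^2\ge\frac12\|g\|^2$ and $\omega\|g\|\ge\rho\sqrt n$. Then the second term of (11) is at least

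$$\frac{\sigma\,\omega\|g\|}{2\gamma\,\rho\sqrt n}\ge\frac\sigma{2\gamma}.$$

In the remaining case $\omega\|g\|<\rho\sqrt n$. As $\|g\|\ge\sqrt n$, we have $\omega<\rho\le\sqrt{1-\kappa^2}$, and therefore $w_k=\omega^2$. Now (d) yields

$$\frac{\alpha v_kg_k}{w_k}=\frac{\sigma v_kg_k}{\omega\|g\|}\ge\sigma .$$

So the first term of (11) is at least $\log(1+\sigma)\ge\sigma/2$. □

We now check these conditions for the direction that belongs to the current value of $\mu$.

**Lemma 3** *Let $g=p_v$ and $\|g\|\ge\sqrt n$. Suppose that $\omega\ge\rho$ or that (5) holds. Then the assumptions of Lemma 2 are satisfied.*

*Proof* Take $I=\{i:v_i<1\}$, $J=\{i:v_i\ge1\}$ and $M=\emptyset$. Then (c) is trivial. The signs of the $g_i$ are as required, and $-g_i\le\gamma v_i$ on $J$ by (K1).

Let $v_i\ge\bar\kappa$. From $\alpha\le\sigma/\sqrt n$ and (K3) we get $\alpha|g_i|\le|v_i-1|$. Hence

$$|z_i-v_i^2|\le v_i|v_i-1|\le|v_i^2-1|, \tag{12}$$

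so $z_i$ lies between $v_i^2$ and $1$. If $v_i<\bar\kappa$, then $\alpha g_i\le\sigma$ gives

$$z_i\le\bar\kappa^2+\sigma\le1. \tag{13}$$

If $I$ is not empty, then $k\in I$ and $w_k=\omega^2$. By (K2), every $i\in I$ satisfies $\sqrt{w_i}\,g_i\le\omega g_k\le\omega\|g_I\|$. This proves (a) and (b).

Finally, if $\omega<\rho$, then $v_k<1$ and $w_k=\omega^2<\rho^2$. So (d) follows from (5). □

The following lemma is the only place where the positive asymptote is used. A small increase of the barrier parameter moves the pole of $p$ next to the smallest component, and this replaces condition (5).

**Lemma 4** *In Variant B let $\omega<\rho$. Then the vector $g$ of (6) satisfies the assumptions of Lemma 2.*

*Proof* The inequality $\omega<\rho$ means that $v_k^2<\kappa^2(1+\eta)$. So $v_k<\bar\kappa$ by (7), and $v_k/\zeta=\min\{v_k,t_n\}$. By (8),

$$\|g\|\ge g_k\ge C\sqrt n\ge\sqrt n .$$

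We take

$$I=\{i:v_i<\bar\kappa\},\qquad M=\{i:\bar\kappa\le v_i<\zeta\},\qquad J=\{i:v_i\ge\zeta\}.$$

Then $k\in I$ and $v_kg_k\ge\kappa C\sqrt n\ge\rho\sqrt n$, which is (d).

Let $i\in I$. Then $g_i>0$, and $z_i\le1$ as in (13). Applying (K2) at $v_k/\zeta\le v_i/\zeta<1$, and using $\zeta\ge1$, we obtain

$$\frac{g_i^2}{g_k^2}\le\frac{v_k^2-\zeta^2\kappa^2}{v_i^2-\zeta^2\kappa^2}\le\frac{v_k^2-\kappa^2}{v_i^2-\kappa^2}=\frac{\omega^2}{w_i}.$$

This proves (a).

Let $i\in J$. By (K1), $0\le-g_i\le\gamma v_i$. By (K3),

$$|g_i|\le4\gamma\sqrt n\,(v_i-\zeta)\le4\gamma\sqrt n\,(v_i-1).$$

So (12) holds and $z_i\ge1$. This proves (b).

Let $i\in M$. Since $\zeta^2\le\bar\kappa/\kappa$, we have $\sqrt{\kappa\bar\kappa}\le v_i/\zeta<1$. Hence $0<g_i\le\zeta P$, and both $g_i$ and $v_ig_i$ are at most $\zeta^2P\le P/\kappa\le C/(8\gamma)$. It follows that

$$\|g_M\|\le\frac{C\sqrt n}{8\gamma}\le\frac{\|g\|}8,\qquad \lambda\alpha\sum_{i\in M}v_ig_i\le\frac1{\rho\sqrt n}\cdot\frac{\sigma\omega}{C\sqrt n}\cdot\frac{nC}{8\gamma}\le\frac\sigma{8\gamma}.$$

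This proves (c). □

Only two properties of the test in the inner loop are needed.

**Lemma 5** *Let $\tau\ge2n/\beta$. If $\Psi(v)>\tau$, then $\|p_v\|>\sqrt n$. If $\Psi(v)\le\tau$, then $\|v\|^2\le5\tau/\beta$.*

*Proof* By convexity, $\psi(t)\le|t-1|\,|p(t)|$. This is at most $p(t)$ for $t\le1$, and at most $p(t)^2/\beta$ for $t\ge1$. Thus

$$\Psi(v)\le\sqrt n\,\|p_v\|+\frac{\|p_v\|^2}\beta,$$

which is at most $2n/\beta$ when $\|p_v\|\le\sqrt n$.

Integrating (K1) gives $\psi(t)\ge\frac\beta2(t-1)^2$ for $t\ge1$. So $t^2\le2+4\psi(t)/\beta$ for all $t>\kappa$, and

$$\|v\|^2\le2n+\frac{4\Psi(v)}\beta. \tag{14}$$

The second claim follows because $2n\le\tau/\beta$. □

We can now count the iterations.

**Lemma 6** *Let $\epsilon<(x^0)^Ts^0$. In both variants the algorithm of Fig. 1 is well defined, and it stops after at most*

$$\frac{160\,\gamma^2}{\beta(1-\kappa^2)(1-\theta)}\cdot\frac\tau n\cdot\frac{\sqrt n}\rho\left(2+\log\frac{5\tau\mu^0}{\beta\epsilon}\right) \tag{15}$$

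*iterations.*

*Proof* In every iteration $\|p_v\|>\sqrt n$, by Lemma 5. In Variant A, Lemma 3 applies. In Variant B, Lemma 4 applies if $\omega<\rho$; otherwise $\zeta=1$ and Lemma 3 applies. By Lemmas 1 and 2 the default step is acceptable, and every acceptable step decreases $F(v^2)$ by at least

$$\frac{3\sigma}{8\gamma}-\sigma^2\ge\frac\sigma{8\gamma}=\frac{1-\kappa^2}{32\gamma^2}. \tag{16}$$

Since $F\ge0$, every inner loop ends. An update of $\mu$ increases $v$, so the inequality $v>\kappa e$ is kept throughout.

Whenever the outer test is made, we have $\Psi(v)\le\tau$ and hence $\|v\|^2\le5\tau/\beta$. By (10), an update of $\mu$ therefore increases $F(v^2)$ by at most

$$\frac{\theta}{1-\theta}\cdot\frac{5\lambda\tau}\beta .$$

Since $v^0\ge e$, the initial value of $F$ is at most $5\lambda\tau/\beta$.

Put $L=\log\frac{5\tau\mu^0}{\beta\epsilon}>0$. After $K$ passes through the outer loop,

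$$x^Ts=\mu\|v\|^2\le(1-\theta)^K\,\frac{5\tau\mu^0}\beta ,$$

which is at most $\epsilon$ as soon as $\theta K\ge L$. So the number $K$ of updates satisfies $\theta K\le L+1$. The initial value of $F$ and all its increases add up to at most

$$\frac{5\lambda\tau(L+2)}{\beta(1-\theta)} .$$

Dividing by (16) gives (15). □

In Theorems 1 and 2 we assume that $x^0=s^0=e$, $\mu^0=1$, $n\ge4$ and $\epsilon\le1$. We also assume that $\theta\in(0,1)$ is fixed and that $2n/\beta\le\tau=O(n)$. The implied constants depend only on $\beta$, $\gamma$, $\kappa$, $\theta$ and $\tau/n$. Both theorems follow directly from Lemma 6.

**Theorem 1** *Let $\psi$ satisfy (K1)–(K3) and have barrier radius $\rho$. Then Variant A finds a strictly feasible triple with $x^Ts\le\epsilon$ in*

$$O\left(\frac{\sqrt n}\rho\log\frac n\epsilon\right)$$

*iterations.*

**Theorem 2** *Let $\psi$ satisfy (K1)–(K3) with $\kappa>0$, and let $\eta$ satisfy (7). Then Variant B finds a strictly feasible triple with $x^Ts\le\epsilon$ in*

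$$O\left(\sqrt{\frac n\eta}\,\log\frac n\epsilon\right)$$

*iterations. Every iteration uses the search direction of $\psi$ for a barrier parameter in $[\mu,(1+\eta)\mu]$. For fixed $\psi$ and $\eta$ the bound is $O(\sqrt n\log\frac n\epsilon)$.*

## 6 Iteration bounds for particular search directions

Table 1 applies Theorem 1 to several directions. The common factor $\log\frac n\epsilon$ is omitted. A dash means that we know of no published bound for the corresponding large-update algorithm with an unsplit direction.

**Table 1** Order of the number of iterations of Variant A

| $p(t)$ | $\kappa$ | $\rho$ | Known bound | Theorem 1 |
|---|---|---|---|---|
| $t^{-q}-t$, $\ 1\le q\le\log_2n$ | $0$ | $\frac12n^{-1/(2q)}$ | $q\,n^{\frac{q+1}{2q}}$ [2, 16] | $n^{\frac{q+1}{2q}}$ |
| $t^{-q}-t$, $\ q=\log_2n$ | $0$ | $2^{-3/2}$ | $\sqrt n\log n$ [2, 16] | $\sqrt n$ |
| $\exp(1/t-1)-t$ | $0$ | $\frac1{1+\log(2\sqrt n)}$ | $\sqrt n\log^2n$ [2] | $\sqrt n\log n$ |
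| $\frac{t-t^3}{2t^2-1}$ [7] | $\frac1{\sqrt2}$ | $\frac13n^{-1/6}$ | – | $n^{2/3}$ |
| $\frac{2t-2t^2}{2t-1}$ [5] | $\frac12$ | $\frac13n^{-1/6}$ | – | $n^{2/3}$ |

We verify the entries. In all rows, (K1) holds with $\beta=\frac12$ and $\gamma=1$.

Each function $p$ is convex and decreasing. For the last two rows this is seen from

$$\frac{t-t^3}{2t^2-1}=-\frac t2+\frac18\left(\frac1{t-1/\sqrt2}+\frac1{t+1/\sqrt2}\right),\qquad \frac{2t-2t^2}{2t-1}=\frac12-t+\frac1{4t-2}.$$

Therefore $|p(t)|/|t-1|$ is nonincreasing, and it suffices to check (K3) at $t=\bar\kappa$. There this quotient is less than $4\cdot2^{q/2}\le4\sqrt n$ in the first two rows, and less than $4$ in the others.

In the first three rows, $tp(t)$ is nonincreasing on $(0,1]$, which is (K2). Moreover $p(\rho)\ge2\sqrt n-\rho\ge\sqrt n$, which gives (5).

In the last two rows, the function in (K2) equals

$$\frac{t-t^3}{2\sqrt{t^2-1/2}}\qquad\text{and}\qquad t(1-t)\sqrt{\frac{2t+1}{2t-1}},$$

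respectively. Each is a product of nonnegative decreasing functions on $(\kappa,1]$. For $w=t^2-\kappa^2\le\frac19$, the value $tp(t)$ equals

$$\frac{1/4-w^2}{2w}\qquad\text{and}\qquad\frac{t^2(1-t)(t+1/2)}{w},$$

respectively, and both are at least $1/(9w)$. Hence $w\le\rho^2$ implies $tp(t)\ge n^{1/3}\ge\rho\sqrt n$.

Finally, (4) holds in all rows for $n\ge4$. Under the assumptions stated before Theorem 1, we obtain the following consequences.

**Corollary 1** *For the self-regular kernel function*

$$\psi(t)=\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1},\qquad q=\log_2n,$$

*Variant A needs $O(\sqrt n\log\frac n\epsilon)$ iterations.*

**Corollary 2** *For the direction $p_v=\frac{v-v^3}{2v^2-e}$ of Darvay and Takács, Variant A needs $O(n^{2/3}\log\frac n\epsilon)$ iterations. Variant B with $\eta=\frac15$ needs $O(\sqrt n\log\frac n\epsilon)$ iterations.*

## 7 A kernel function for the usual line search

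The steps of Sect. 4 need not decrease $\Psi$. The *generic algorithm* of [2, 16] has the loops of Fig. 1 with $\zeta=1$, but its step length is chosen to decrease $\Psi$. It also reaches the small-update bound if the weight $\sqrt n$ is built into the kernel function. Let

$$\psi(t)=\frac{t^2-1}2-\log t+\sqrt n\,h(t),\qquad h(t)=\begin{cases}\frac1t-t+2\log t,&0<t\le1,\\ 0,&t\ge1.\end{cases} \tag{17}$$

With $r=\max\{1/t-1,0\}$ we have

$$p(t)=\frac1t-t+\sqrt n\,r^2,\qquad \psi''(t)=1+\frac{1+2\sqrt n\,r}{t^2}.$$

So $\psi$ is a usual kernel function, $\psi''$ is decreasing and at least $1$, and $t\psi'(t)$ is increasing.

The next lemma is the standard estimate of [2]. We include its short proof.

**Lemma 7** *Let $g=p_v\ne0$, and let $t_1\in(0,1)$ satisfy $p(t_1)=2\|p_v\|$. Then the step of length $\alpha=1/\psi''(t_1)$ is strictly feasible and decreases $\Psi$ by at least $\alpha\|p_v\|^2/4$.*

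*Proof* Since $p(v_{\min})\le\|p_v\|$, we have $v_{\min}>t_1$ and

$$\|p_v\|\le p(t_1)-p(v_{\min})\le\psi''(t_1)(v_{\min}-t_1).$$

By (2), all components of $v+\alpha d_x$ and $v+\alpha d_s$ are therefore at least $t_1$. The function $\xi\mapsto\psi(\exp\xi)$ is convex, because $t\psi'(t)$ is increasing. Hence (3), Taylor's formula and (2) give

$$\Psi(v_+)\le\frac{\Psi(v+\alpha d_x)+\Psi(v+\alpha d_s)}2\le\Psi(v)-\frac\alpha2\|p_v\|^2+\frac{\alpha^2}4\psi''(t_1)\|p_v\|^2 .$$

Substituting $\alpha\psi''(t_1)=1$ completes the proof. □

**Theorem 3** *Let $\psi$ be given by (17), let $\theta\in(0,1)$ be fixed, and let $1\le\tau=O(n)$. Suppose that the starting point is strictly feasible with $\Psi(v^0)\le\tau$, and that every step decreases $\Psi$ at least as much as the step of Lemma 7. Then the generic algorithm makes $O(\sqrt n)$ iterations after each update of $\mu$. For $\mu^0=1$, $n\ge2$ and $\epsilon\le1$, it makes $O(\sqrt n\log\frac n\epsilon)$ iterations in total.*

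*Proof* Consider an iteration, and put

$$Y=\left(\frac{4\|p_v\|^2}n\right)^{1/4},\qquad Z=\left(\frac{8\Psi(v)}n\right)^{1/4}.$$

From $\psi''\ge1$ we get $\|p_v\|^2\ge2\Psi(v)>2$. Hence $Y\ge Z$ and $\sqrt n\,Y\ge1$.

For $r=1/t_1-1$ we have $\sqrt n\,r^2\le p(t_1)=2\|p_v\|$, that is, $r\le Y$. Therefore

$$\psi''(t_1)\le4\sqrt n\,Y(1+Y)^2 .$$

By Lemma 7, the step decreases $\Psi$ by at least

$$\frac{\sqrt n\,Y^3}{64(1+Y)^2}\ge\frac{\sqrt n\,Z^3}{64(1+Z)^2}.$$

Now $Z$ is a concave increasing function of $\Psi$ with derivative $2/(nZ^3)$. So $Z$ decreases by at least $1/(32\sqrt n(1+Z)^2)$. An inner loop that starts with the value $Z_0$ thus has at most $32\sqrt n\,Z_0(1+Z_0)^2$ iterations.

Condition (K1) holds with $\beta=\gamma=1$, so (14) gives $\|v\|^2\le2n+4\tau$ before each update of $\mu$. Since $\psi'(t)\le t$ for all $t>0$, the value of $\Psi$ after the update is at most

$$\tau+\frac{\theta(n+2\tau)}{1-\theta}=O(n).$$

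Hence $Z_0=O(1)$. Finally, $x^Ts\le(2n+4\tau)\mu$ at each outer test, so there are $O(\log\frac n\epsilon)$ updates. □

In particular, Theorem 3 covers the exact line search on $\Psi$.

## 8 Extensions

In Sect. 5, only Lemma 1 uses the structure of the problem. The other lemmas are statements about the vectors $v$ and $g$. This leads to two extensions.

In semidefinite optimization with matrices of order $n$ we use the Nesterov–Todd scaling, as in [16]. It maps $X/\sqrt\mu$ and $S/\sqrt\mu$ to the same positive definite matrix $V$. Let $v$ be the vector of eigenvalues of $V$. The scaled directions $D_X$ and $D_S$ are symmetric and satisfy

$$\operatorname{tr}(D_XD_S)=0,\qquad D_X+D_S=G,\qquad\text{where } G=\zeta\,p(V/\zeta).$$

In a linear complementarity problem, the feasibility equations of (1) are replaced by $\Delta s=H\Delta x$. The matrix $H$ belongs to the class $P_*(\chi)$ of [11] if, for every vector $u$,

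$$u^THu\ge-4\chi\sum_{i=1}^n\max\{u_i(Hu)_i,0\}.$$

**Theorem 4** *Lemma 6 and Theorems 1 and 2 hold for semidefinite optimization, with $\operatorname{tr}(XS)$ in place of $x^Ts$ and the identity matrix in place of $e$ as the starting point. They also hold for $P_*(\chi)$ linear complementarity problems, if $\sigma$ is divided by $1+2\chi$ and the bounds are multiplied by $1+2\chi$.*

*Proof* For the semidefinite case we use two classical facts [3, Sects. III.4 and III.5].

- By Lidskii's theorem, the $\ell_1$-distance between the ordered eigenvalue vectors of two symmetric matrices is at most the trace norm of their difference.
- By a theorem of Fan, the real parts of the eigenvalues of a real matrix are majorized by the eigenvalues of its symmetric part.

Identity (2) holds with Frobenius norms. So $V+\alpha D_X$ and $V+\alpha D_S$ are positive definite, and $v_+^2$ is the vector of eigenvalues of their product. Since $G$ commutes with $V$, the symmetric part of this product is

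$$V^2+\alpha VG+\frac{\alpha^2}2(D_XD_S+D_SD_X).$$

The matrix $V^2+\alpha VG$ has the eigenvalues $z_i$, and the last term has trace norm at most $\sigma^2\omega^2/2$. Thus the eigenvalues $\tilde z_i$ of the symmetric part can be ordered so that $\|\tilde z-z\|_1\le\sigma^2\omega^2/2$. As in Lemma 1, we get $\tilde z>\kappa^2e$ and $F(\tilde z)\le F(z)+\sigma^2$. Since $v_+^2$ is majorized by $\tilde z$ and $f$ is convex, it follows that $v_+>\kappa e$ and $F(v_+^2)\le F(\tilde z)$. So Lemma 1 holds.

In the complementarity case the Newton system has a unique solution [11]. The inequality $d_xd_s\le g^2/4$ gives $d_x^Td_s\ge-\chi\|g\|^2$, and hence

$$\|d_x\|^2+\|d_s\|^2\le(1+2\chi)\|g\|^2 .$$

Let $\sigma'=\sigma/(1+2\chi)$. With $\sigma'$ in the step length, the proof of Lemma 1 gives $F(v_+^2)\le F(z)+\sigma\sigma'$. Lemmas 2–4 hold with $\sigma'$ in place of $\sigma$, because their proofs use only that this constant is at most $(1-\kappa^2)/(4\gamma)$. So every iteration decreases $F$ by at least $\sigma'/(8\gamma)$, and the count of Lemma 6 applies. □

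## 9 Conclusion

Large-update algorithms based on kernel functions can attain the iteration bound of small-update algorithms. Under the stated assumptions, we obtained this bound in three ways:

- with a known self-regular kernel function and a new step length;
- with a fixed positive-asymptotic kernel function and small adjustments of $\mu$;
- with the kernel function (17) and the usual line search.

The second way needs no kernel parameter that depends on $n$. It applies to the direction derived in [7] from $\varphi(v^2)=\varphi(v)$, and it justifies a constant $\theta$ for that direction when the steps are damped. It does not cover full Newton steps with a constant $\theta$.

We have not optimized the constants or tested the step length numerically. We do not know whether the exponent $2/3$ in Corollary 2 can be lowered when $\mu$ is kept fixed in the inner loop.

## References

1. Ai, W., Zhang, S.: An $O(\sqrt nL)$ iteration primal–dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J. Optim. **16**(2), 400–417 (2005)
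2. Bai, Y.Q., El Ghami, M., Roos, C.: A comparative study of kernel functions for primal–dual interior-point algorithms in linear optimization. SIAM J. Optim. **15**(1), 101–128 (2004)
3. Bhatia, R.: Matrix Analysis. Springer, New York (1997)
4. Darvay, Zs.: New interior point algorithms in linear programming. Adv. Model. Optim. **5**(1), 51–92 (2003)
5. Darvay, Zs., Papp, I.M., Takács, P.R.: Complexity analysis of a full-Newton step interior-point method for linear optimization. Period. Math. Hung. **73**(1), 27–42 (2016)
6. Darvay, Zs., Rigó, P.R.: New interior-point algorithm for symmetric optimization based on a positive-asymptotic barrier function. Numer. Funct. Anal. Optim. **39**, 1705–1726 (2018)
7. Darvay, Zs., Takács, P.R.: New method for determining search directions for interior-point algorithms in linear optimization. Optim. Lett. **12**, 1099–1116 (2018)
8. E.-Nagy, M., Varga, A.: A new long-step interior point algorithm for linear programming based on the algebraic equivalent transformation. Cent. Eur. J. Oper. Res. **31**, 691–711 (2023)
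9. Jiang, S., Kyng, R., Zöcklein, G.: Solving linear programs in truly matrix multiplication time. arXiv:2612.24403 (2026)
10. Karmarkar, N.: A new polynomial-time algorithm for linear programming. Combinatorica **4**(4), 373–395 (1984)
11. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, vol. 538. Springer, Berlin (1991)
12. Kojima, M., Mizuno, S., Yoshise, A.: An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems. Math. Program. **50**, 331–342 (1991)
13. Lee, Y.T., Sidford, A.: Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033 (2019)
14. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026). This paper gives a different IPM with a square-root dependence on the parameter $\chi$ of Sect. 8, at a higher power of $n$.
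15. Nesterov, Yu.: Parabolic target space and primal–dual interior-point methods. Discrete Appl. Math. **156**, 2079–2100 (2008)
16. Peng, J., Roos, C., Terlaky, T.: Self-regular functions and new search directions for linear and semidefinite optimization. Math. Program. **93**, 129–171 (2002)
17. Peng, J., Terlaky, T.: A dynamic large-update primal–dual interior-point method for linear optimization. Optim. Methods Softw. **17**, 1077–1104 (2002)
18. Potra, F.A.: A superlinearly convergent predictor–corrector method for degenerate LCP in a wide neighborhood of the central path with $O(\sqrt nL)$ iteration complexity. Math. Program. **100**(2), 317–337 (2004)
19. Roos, C., Terlaky, T., Vial, J.-Ph.: Interior Point Methods for Linear Optimization. Springer, New York (2005)
20. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal–dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
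21. Ye, Y., Todd, M.J., Mizuno, S.: An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. Math. Oper. Res. **19**, 53–67 (1994)
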